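# How Small Can Set Intersection Summaries Be Without a Shared Hash Function?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Min-wise hashing estimates the intersection size of $m$ sets, each of size at most $n$, to within $\pm\varepsilon n$ from summaries whose size does not depend on $n$. The summaries are computed separately, but all use the same random hash function. We ask: *how many bits per set are needed when nothing random is shared, or when the shared seed takes only $N$ values?*

- For fixed $m$ and fixed $\varepsilon<1/2$ outside a finite set of thresholds, the answer for $N\le n$ and a universe of size $mn$ is $\Theta((n/N)^{1-1/k})$. Here $k$ is the number of levels of inclusion–exclusion needed for accuracy $\varepsilon$, which for constant $\varepsilon\le 1/3$ grows as $\sqrt m$. For any other set expression over subsets of $[n]$, the same bound holds with $k$ equal to its approximate degree, if that degree is at least 2.
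- For subsets of $[n]$, fixed $\varepsilon\le1/4$, no shared seed and arbitrary $m$, the answer is $n^{1-\Theta(1/\sqrt m)}/\log^{\Theta(1)}n$.

The lower bounds apply to arbitrary summaries. For fixed $m$ and subsets of $[n]$, we also show that unentangled quantum summaries replace $k$ by $\lceil k/2\rceil$, up to a logarithmic factor in size.

**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

## 1. INTRODUCTION

Suppose several organizations each publish a short summary of their customer list, and an analyst later wants to know how many customers appear on every list. If the organizations agreed on a random hash function in advance, min-wise hashing solves the problem. This paper measures what that agreement is worth:

*How large must the summaries be if the sets share few random bits, or none?*

**Motivation.** Pagh, Stöckel and Woodruff [20] require summaries to be computed independently, so that no central data structure is needed. The hash function is the one central object that remains. A function fixed once and for all gives no worst-case guarantee, since the data may depend on it.

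Section 6.3 of [20] observes that many sets can jointly defeat a small hash family, making estimators based on the smallest hash values biased. That argument concerns one type of summary. We determine what any summary can achieve with a family of a given size.

### 1.1 Brief history

Min-wise hashing is due to Broder [8], and Li and König [13] reduced its space by storing a few bits per sample. For intersection size $t$ and relative error $\varepsilon$, the paper [20] proves that $\Omega(\varepsilon^{-2}n/t)$ bits are necessary and matches this up to logarithmic factors for any $m$. In particular, constant size suffices when $m$, $\varepsilon$ and $n/t$ are constant.

Without a shared hash function, the obvious method samples each set independently at rate $p$. A common element appears in all samples with probability $p^m$, so one needs about $n^{1-1/m}$ samples per set.

### 1.2 Our contribution

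Inclusion–exclusion suggests a better method. If the intersections of at most $k$ sets determine the answer to the required accuracy, then the samples only have to meet $k$ at a time.

Our main result is that no summary does better. For fixed $m$, the optimal exponent is a step function of $\varepsilon$, and its steps are exactly the errors of approximate inclusion–exclusion. For example, three sets in a universe of size $3n$ with no shared seed need $\Theta(n^{2/3})$ bits each if $\varepsilon<1/4$, and $\Theta(n^{1/2})$ bits if $1/4<\varepsilon<1/2$.

The main tool is a way to make an arbitrary summary *stable*. After a small random change to its input, an $s$-bit summary reveals about as little about each linear statistic as a random sample of $s$ positions would. This remains true when any part of the input is fixed, which lets us handle strongly correlated sets.

## 2. PREVIOUS WORK

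**Problem definition.** The input consists of sets $S_1,\dots,S_m\subseteq[u]$ of size at most $n\le u$. Write $S_T=\bigcap_{j\in T}S_j$. We view the input as an $m\times u$ matrix whose rows are the sets and whose columns are $x^{(1)},\dots,x^{(u)}\in\{0,1\}^m$.

Our main target is $|S_{[m]}|$. When $u=n$ we also consider the *$f$-count* $\sum_i f(x^{(i)})$ for $f:\{0,1\}^m\to[0,1]$. This covers the size of every set expression, and intersection is the case $f=\mathrm{AND}_m$.

**DEFINITION 1.** *Let $s,N$ be positive integers. An $(s,N)$-scheme draws a seed $\omega$ uniformly from $[N]$. For each $j$ it computes an $s$-bit summary from $S_j$, $\omega$ and private coins, by an arbitrary map that may depend on $j$. An estimator sees $\omega$ and the summaries. The scheme has error $\varepsilon$ if, on every input, its output is within $\varepsilon n$ of the target with probability at least $2/3$.*

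Thus $N=1$ means that nothing random is shared. Throughout,
$$B=\max\{2,\,n/N\}.$$

### 2.1 Lower bounds

For $N=1$ this is the private-coin simultaneous message model. Two-party equality costs $\Theta(\sqrt n)$ there [2, 4, 17], which gives an $\Omega(\sqrt n)$ bound for intersection size at small constant error. Fischer, Oshman and Zwick [11] extend the square-root relation with deterministic complexity to many players.

The closest lower bound is due to Gavinsky, Ito and Wang [12]. In their **Gap-Parity** problem, the XOR of $m$ strings of length $n$ has weight below $n/3$ or above $2n/3$. By a hybrid argument they show that some player must send $\Omega(n^{1-2/m})$ bits, or even qubits.

This transfers to intersections. Replace each coordinate by the $2^{m-1}$ strings of even weight, and let set $j$ keep those that agree with its own bit. However, the reduction needs $\varepsilon$ exponentially small in the number of players used. For constant $\varepsilon$, the resulting exponent stays bounded away from 1 however many sets there are.

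Montealegre, Rapaport and Valenzuela [15] study a multiparty relation, Index Coordination, in the quantum version of the model. Trade-offs with the number of shared bits are known in distributed hypothesis testing [1].

### 2.2 Approximate inclusion–exclusion

Linial and Nisan [14] asked how well low-order intersections determine the size of a union. We need the following version of their question.

**DEFINITION 2.** *A profile $\mu$ assigns nonnegative weights to $\{0,1\}^m\setminus\{0\}$ such that $\mu[\{j\}]\le1$ for all $j$. Here $\mu[T]$ is the total weight of the vectors equal to 1 on $T$. Let $\alpha_k(m)$ be half the largest difference in the weight of $1^m$ between two profiles that have the same $\mu[T]$ for all $1\le|T|\le k$.*

The Venn diagram of an input, divided by $n$, is a profile with $\mu[T]=|S_T|/n$.

Let $E_k(f)$ be the least uniform error of a polynomial of degree at most $k$ approximating $f$ on $\{0,1\}^m$. The *approximate degree* $\deg_\varepsilon(f)$ is the least $k$ with $E_k(f)\le\varepsilon$.

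**FACT 3.** *(a) (Linear programming duality; see [5].) There are distributions $\mu_0,\mu_1$ on $\{0,1\}^m$ with the same marginals on every $k$ coordinates and $\mathbb E_{\mu_1}f-\mathbb E_{\mu_0}f=2E_k(f)$.*

*(b) ([9, 18].) For $2^{-m}\le\varepsilon\le1/3$, $\deg_\varepsilon(\mathrm{AND}_m)=\Theta(\sqrt{m\log(1/\varepsilon)})$.*

### 2.3 Estimation from independent samples

Polynomial approximation and moment matching are standard tools for estimating the number of unseen species [19, 23], and Section 5.2 adapts estimators from that work. Moment matching also gives lower bounds for differentially private distinct counting [10]. In those settings, the sampling model or the privacy requirement limits what an observation can reveal. Here only its length is limited.

| Method or bound | Size per set | Restriction |
|---|---|---|
| Min-wise hashing [13, 20] | $O(1)$ bits | shared hash function |
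| Independent sampling | $O(n^{1-1/m})$ samples | $N=1$ |
| From equality [4, 17] | $\Omega(\sqrt n)$ bits | $N=1$, small $\varepsilon$ |
| From Gap-Parity [12] | $\Omega(n^{1-2/m})$ bits | $N=1$, $\varepsilon\le2^{-m-1}$ |
| **Theorem 4** | $\Theta(B^{1-1/k})$ bits | $\alpha_k(m)<\varepsilon<\alpha_{k-1}(m)$ |

**Table 1:** Intersection size with additive error $\varepsilon n$, for fixed $m,\varepsilon$ and $u=mn$.

## 3. OUR RESULTS

In each theorem, $s^*$ is the least $s$ for which an $(s,N)$-scheme with error $\varepsilon$ exists.

**THEOREM 4.** *Fix $2\le k\le m$ and $\alpha_k(m)<\varepsilon<\alpha_{k-1}(m)$. For intersection size, and for all $n$, $N$ and $u\ge mn$,*
$$\Omega\big(B^{1-1/k}\big)\le s^*\le O\big((B\log(2u/n))^{1-1/k}\big).$$
*The constants depend only on $m$ and $\varepsilon$.*

Appendix A shows that $\alpha_1=1/2$, $\alpha_{m-1}=2^{1-m}$ and $\alpha_m=0$. So the theorem covers every $0<\varepsilon<1/2$ other than the thresholds themselves. The appendix also shows that $k$ is $\deg_\varepsilon(\mathrm{AND}_m)$ or one more.

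**THEOREM 5.** *Fix $f:\{0,1\}^m\to[0,1]$, $k\ge2$ and $E_k(f)<\varepsilon<E_{k-1}(f)$. For the $f$-count with $u=n$,*
$$s^*=\Theta\big(B^{1-1/k}\big).$$
*The constants depend only on $f$ and $\varepsilon$.*

The next theorem allows the number of sets to grow.

**THEOREM 6.** *Fix $0<\varepsilon\le1/4$. There are $c,C>0$, depending only on $\varepsilon$, such that for intersection size with $u=n$ and all $m\ge2$, $n$ and $N$,*
$$c\,\frac{B^{1-C/\sqrt m}}{\log^8B}\le s^*\le C\,\frac{B^{1-c/\sqrt m}}{\log B}.$$

With no shared seed and $m\ge\log^2n$, a summary can therefore save a logarithmic factor over the bitmap of the set, and at most a polylogarithmic factor. We do not determine the power of the logarithm. At the other extreme, $N=n$ seeds give constant size for any number of subsets of $[n]$.

**THEOREM 7.** *In the setting of Theorem 5, let each summary be a state of $s$ qubits, with no entanglement between summaries. Put $\ell=\lceil k/2\rceil$. Then*
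$$\Omega(B^{1-1/\ell})\le s^*\le O(B^{1-1/\ell}\log B).$$

The proofs also settle Gap-Parity without shared randomness for every fixed $m\ge3$. Its classical cost is $\Theta(n^{1-1/m})$, and its quantum cost is $n^{1-1/\lceil m/2\rceil}$ up to a logarithmic factor. The quantum exponent $1-2/m$ of [12] is thus optimal for even $m$, and improves to $1-2/(m+1)$ for odd $m$.

## 4. LOWER BOUND

### 4.1 Preliminaries

When convenient we write bits as signs $\pm1$, with $\chi_T(x)=\prod_{j\in T}x_j$. Entropy $H$ is measured in nats, and $\|\cdot\|$ is the Euclidean norm.

For distributions $Q,Q'$ let $\mathrm{JS}(Q,Q')=H(\frac{Q+Q'}2)-\frac{H(Q)+H(Q')}2$. This is the information that a sample gives about a fair coin choosing between $Q$ and $Q'$. Pinsker's inequality, applied to the posterior of the coin, gives
$$4\,\mathrm{JS}(Q,Q')\ge\sum_y\frac{(Q(y)-Q'(y))^2}{Q(y)+Q'(y)}\ge\sum_y\Big(\sqrt{Q(y)}-\sqrt{Q'(y)}\Big)^2.\tag{1}$$

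We write $\bigodot$ for the entrywise product of matrices. By Schur's theorem it preserves positive semidefiniteness, so it is monotone in each positive semidefinite factor. Hence, if $C_j^\omega\succeq0$ and $\sum_\omega C_j^\omega\preceq\eta I$ for each $j$ in a nonempty set $T$, then
$$\sum_\omega\bigodot_{j\in T}C_j^\omega\ \preceq\ \bigodot_{j\in T}\sum_\omega C_j^\omega\ \preceq\ \eta^{|T|}I.\tag{2}$$

**High-level proof strategy.** We would like to draw the columns independently from one of the two distributions in Fact 3(a). But a scheme that stores the first few columns distinguishes these cases, so the hard inputs must depend on the scheme. We first perturb each row so as to maximize the entropy of its summary. We then show that the resulting summaries barely change as the column distribution moves from $\mu_0$ to $\mu_1$.

### 4.2 Making a summary stable

Fix one row and a parameter $0<\gamma<1$. For a distribution $P$ on $\{\pm1\}^u$, let $\bar P$ be its mean. Let $Q^\omega(P)$ be the distribution of the summary under seed $\omega$ when the row is drawn from $P$.

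The first lemma uses the principle that strongly convex regularization implies stability, familiar from learning theory [6].

**LEMMA 8.** *Let $\lambda=Ns/(\gamma^2u)$. There is a measurable family of distributions $P_a$ on $\{\pm1\}^u$, indexed by $a\in[-1,1]^u$, such that*

1. *$\|\bar P_a-a\|_1\le\gamma u$;*
2. *the vector $\psi(a)$ with entries $\psi_{\omega,y}(a)=\sqrt{Q^\omega(P_a)(y)}$ satisfies $\|\psi(a)-\psi(a')\|^2\le\lambda\|a-a'\|^2$.*

**PROOF.** Let $P_a$ minimize the continuous convex function
$$J_a(P)=\lambda\|\bar P-a\|^2-\sum_{\omega}H(Q^\omega(P)).$$
Among the minimizers, take the one of least Euclidean norm. This choice is measurable: it is the limit, as $\delta\downarrow0$, of the unique minimizers of $J_a(P)+\delta\|P\|^2$, and these are continuous in $a$.

The product distribution with mean $a$ has $J_a\le0$, and the entropies sum to at most $Ns$. Hence $\|\bar P_a-a\|^2\le Ns/\lambda=\gamma^2u$. Property 1 follows by Cauchy–Schwarz.

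For property 2, put $P=P_a$, $P'=P_{a'}$, $d=\|\bar P-\bar P'\|$ and $G=\sum_\omega\mathrm{JS}(Q^\omega(P),Q^\omega(P'))$. Then
$$J_a(P)\le J_a\Big(\frac{P+P'}2\Big)=\frac{J_a(P)+J_a(P')}2-G-\frac{\lambda d^2}4.$$
Adding the corresponding inequality for $J_{a'}(P')$ gives
$$\begin{aligned}2G+\frac{\lambda d^2}2&\le\frac{J_a(P')-J_a(P)+J_{a'}(P)-J_{a'}(P')}2\\&=\lambda\langle\bar P-\bar P',a-a'\rangle\le\frac{\lambda d^2}2+\frac\lambda2\|a-a'\|^2.\end{aligned}$$
So $4G\le\lambda\|a-a'\|^2$, and (1) completes the proof. ∎

Having the family on the solid cube lets us integrate by parts, as in Stein's method.

**LEMMA 9.** *Let $\eta=4Ns/(\gamma^3u)$. There is a randomized map $\Phi:\{\pm1\}^u\to\{\pm1\}^u$, independent of the seed, with the following properties.*

1. *For every $v$, the expected Hamming distance between $v$ and $\Phi(v)$ is at most $\gamma u$.*
2. *Fix any $A\subseteq[u]$ and any values of $v$ outside $A$, and let $v_A$ be uniform. Let $M^\omega$ be the summary of $\Phi(v)$ under seed $\omega$. Put $z^\omega=\mathbb E[v_A\mid M^\omega]$ and $C^\omega=\mathbb E[z^\omega(z^\omega)^{\mathsf T}]$. Then $\sum_\omega C^\omega\preceq\eta I$.*

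**PROOF.** Let $U$ be uniform on $[0,1]$ with probability $\gamma$, and uniform on $[1-\gamma,1]$ otherwise. Its density $\pi$ is at least $\gamma$ on $[0,1]$, and $\mathbb E[1-U]\le\gamma$. Take independent copies $U_i$, set $a_i=v_iU_i$, and draw $\Phi(v)$ from $P_a$. The expected Hamming distance is
$$\tfrac12\mathbb E\|v-\bar P_a\|_1\le\tfrac12\mathbb E\|v-a\|_1+\tfrac12\gamma u\le\gamma u.$$

For property 2, define $\tau(x)=\Pr[U>|x|]/\pi(|x|)$. For $i\in A$, the coordinate $a_i$ has density $\pi(|x|)/2$. So every Lipschitz function $\varphi$ satisfies
$$\mathbb E[v_i\varphi(a_i)]=\frac12\int_{-1}^1\Pr[U>|x|]\,\varphi'(x)\,dx=\mathbb E[\tau(a_i)\varphi'(a_i)].$$
Also $\mathbb E\,\tau(a_i)^2=\int_0^1\Pr[U>x]^2/\pi(x)\,dx\le1/\gamma$.

Fix $w\in\mathbb R^A$. Let $e$ be the random vector with $e_i=w_i\tau(a_i)$ on $A$ and zero elsewhere. Since $\psi$ is Lipschitz and $a$ has a density, $\psi$ is almost surely differentiable at $a$. The coordinates of $a$ are independent, so we may apply the identity to each one:
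$$\mathbb E\big[\langle w,v_A\rangle\mathbf 1\{M^\omega=y\}\big]=\mathbb E\big[\langle w,v_A\rangle\psi_{\omega,y}(a)^2\big]=2\,\mathbb E\big[\psi_{\omega,y}(a)\,\partial_e\psi_{\omega,y}(a)\big].$$
By Cauchy–Schwarz, the square of this is at most $4\Pr[M^\omega=y]\,\mathbb E(\partial_e\psi_{\omega,y})^2$. Divide by $\Pr[M^\omega=y]$ and sum over $\omega$ and all $y$ of positive probability:
$$\sum_\omega w^{\mathsf T}C^\omega w\le4\,\mathbb E\|\partial_e\psi\|^2\le4\lambda\,\mathbb E\|e\|^2\le\frac{4\lambda}\gamma\|w\|^2=\eta\|w\|^2.\qquad∎$$

### 4.3 Moving between two column distributions

The *view* of the estimator is the seed together with the $m$ summaries.

**LEMMA 10.** *Let $\mu_0,\mu_1$ be distributions on $\{\pm1\}^m$ with the same marginals on every $k-1$ coordinates, and let $0<\zeta<1$. Consider an $(s,N)$-scheme defined on all $m\times u$ matrices, with*
$$s\le10^{-5}(\zeta/m)^4\,(u/N)^{1-1/k}.\tag{3}$$
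*For $b\in\{0,1\}$ there are jointly distributed matrices $W_b,X_b$, independent of the seed, such that*

1. *the columns of $W_b$ are independent with distribution $\mu_b$;*
2. *$X_b$ and $W_b$ differ in at most $\zeta u$ columns in expectation;*
3. *the views on inputs $X_0$ and $X_1$ have total variation distance at most $1/10$.*

Since $s\ge1$, condition (3) implies
$$u\ge u/N\ge10^5(m/\zeta)^4.\tag{4}$$

**PROOF.** Put $\beta=\zeta/2$ and $\gamma=\zeta/(2m)$. For $\theta\in[0,1]$, generate an input in three steps.

1. Draw $W_\theta$ with independent columns from $(1-\theta)\mu_0+\theta\mu_1$.
2. Put each column in a set $A$ independently with probability $\beta$. Replace the columns in $A$ by independent uniform ones, and call the result $V$.
3. Apply to each row of $V$, independently, its map from Lemma 9. Call the result $X_\theta$.

At most $\beta u+m\gamma u=\zeta u$ columns change in expectation. It remains to prove property 3.

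Let $Y$ be the view, let $\varphi$ be any $[0,1]$-valued test, and put $p(\theta)=\mathbb E_\theta\,\varphi(Y)$. We show that $|p'(\theta)|\le1/10$.

The distribution of one column of $V$ has derivative $(1-\beta)(\mu_1-\mu_0)$ in $\theta$. Since the low-order marginals agree,
$$\sigma:=2^m(1-\beta)(\mu_1-\mu_0)=\sum_{|T|\ge k}d_T\chi_T,\qquad|d_T|\le2.$$
Given $V$, the distribution of $Y$ depends on neither $\theta$ nor $A$. A column in $A$ is uniform. The product rule therefore gives
$$p'(\theta)=\sum_i\sum_x2^{-m}\sigma(x)\,\mathbb E[\varphi(Y)\mid V^{(i)}=x]=\frac1\beta\,\mathbb E[Z\varphi(Y)],\tag{5}$$
where $Z=\sum_{i\in A}\sigma(V^{(i)})$.

Let $D$ consist of $A$ and the columns of $V$ outside $A$. Given $D$ and $\omega$, the $m$ pairs (row of $V$, its summary) are independent, and each row is uniform on $A$. Let $z_j^\omega$ and $C_j^\omega$ be the objects of Lemma 9 for row $j$ under this conditioning. Then
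$$\mathbb E[Z\mid D,Y]=\sum_{|T|\ge k}d_T\sum_{i\in A}\prod_{j\in T}z^\omega_{j,i}.$$
Given $D$ and $\omega$, the vectors $z_j^\omega$ are independent with mean zero. Terms with different $T$ are thus orthogonal, and the conditional second moment of this expression is
$$\sum_{|T|\ge k}d_T^2\;\mathbf 1^{\mathsf T}\Big(\bigodot_{j\in T}C_j^\omega\Big)\mathbf 1.$$
Average over $\omega$ using (2), and then over $D$ using $\mathbb E|A|=\beta u$. With (5) and Cauchy–Schwarz, this yields
$$p'(\theta)^2\le\frac{4u}{\beta N}\sum_{|T|\ge k}\eta^{|T|}.$$
By (3) and (4),
$$m\eta=\frac{32m^4Ns}{\zeta^3u}\le32\cdot10^{-5}\,\zeta\,(N/u)^{1/k}\le\frac12.$$
So the sum over $T$ is at most $2(m\eta)^k$, and
$$p'(\theta)^2\le\frac{16}\zeta\,(32\cdot10^{-5}\zeta)^k<\frac1{100}.\qquad∎$$

### 4.4 Proofs of the lower bounds in Theorems 4–6

**Theorem 5.** We prove an explicit bound. If $k\ge1$ and $\kappa=E_{k-1}(f)-\varepsilon>0$, then
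$$s^*>10^{-13}(\kappa/m)^4\,(n/N)^{1-1/k}.\tag{6}$$
Together with $s^*\ge1$, this gives the theorem's lower bound.

Suppose (6) fails. Take $\mu_0,\mu_1$ from Fact 3(a) with gap $2E_{k-1}(f)$, and apply Lemma 10 with $u=n$ and $\zeta=\kappa/100$. Each of the following events fails with probability at most $1/50$:

- $X_b$ and $W_b$ differ in fewer than $\kappa n/2$ columns (by Markov's inequality);
- the $f$-count of $W_b$ is within $\kappa n/2$ of $n\,\mathbb E_{\mu_b}f$ (by Chebyshev's inequality and (4)).

So with probability at least $0.6$, the estimate on $X_b$ is at distance less than $(\varepsilon+\kappa)n$ from $n\,\mathbb E_{\mu_b}f$. These two ranges are disjoint. The views therefore have distance at least $0.2$, a contradiction. ∎

**Theorem 4.** We may assume $u=mn$. Extend the summary maps arbitrarily to sets larger than $n$. Let $\kappa=\alpha_{k-1}(m)-\varepsilon$, and take two profiles attaining $\alpha_{k-1}(m)$.

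Each profile has total weight at most $m$. Multiply it by $(1-\kappa)/m$ and put the remaining probability on the zero vector. The resulting distributions $\mu_0,\mu_1$ have equal moments of degree below $k$, hence equal marginals on every $k-1$ coordinates.

In $W_b$, every set has expected size at most $(1-\kappa)n$. Since $\alpha_{k-1}\le1/2$, the two expected intersection sizes differ by
$$2(1-\kappa)\alpha_{k-1}n\ge(2\varepsilon+\kappa)n.$$

Suppose (3) holds with $\zeta=\kappa/(200m)$. Except with probability $1/50$, fewer than $\kappa n/4$ columns change. The $m$ set sizes and the intersection size of $W_b$ each have variance at most $n$. By (4), they are all within $\kappa n/4$ of their means except with probability $1/50$.

In that case $X_b$ is a legal input, and its intersection size is at distance less than $\kappa n/2$ from the mean for $W_b$. The estimate then identifies $b$ with probability at least $0.6$ overall, contradicting Lemma 10. So (3) fails. ∎

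**Theorem 6.** Let $m'=\min\{m,\lceil\ln^2B\rceil\}$, and fix all but $m'$ sets to be $[n]$. Let $k=\deg_{1/3}(\mathrm{AND}_{m'})$, so that $k\ge c_0\sqrt{m'}$ for an absolute $c_0>0$. Then (6) applies with $\kappa\ge1/12$ and gives
$$s^*=\Omega(B^{1-1/k}/\log^8B).$$
If $m'=m$, then $1/k\le1/(c_0\sqrt m)$. Otherwise $B^{1/k}\le e^{1/c_0}$. ∎

For Gap-Parity, apply Lemma 10 with $k=m$ and $\zeta=10^{-3}$ to the uniform distributions on even and odd columns. Each $X_b$ falls in its own case of the promise with probability above $0.99$, so $\Omega(n^{1-1/m})$ bits are needed. Theorem 5 with $f$ the parity function and $\varepsilon<1/6$ gives the matching upper bound.

## 5. UPPER BOUND

### 5.1 Proofs of the upper bounds in Theorems 4 and 5

The construction combines known ingredients: signatures of sampled elements [13, 20], Newman's reduction of the number of seeds [16], and Ambainis's grid protocol [2]. A multiparty form of the grid protocol also appears in [15].

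**LEMMA 11.** *Fix $2\le k\le m$ and $\xi>0$. With $N$ seeds, summaries of $O((B\log(2u/n))^{1-1/k})$ bits suffice to estimate all $|S_T|$ with $1\le|T|\le k$ to within $\xi n$, simultaneously with probability at least $2/3$.*

**PROOF.** Let $\delta=2^{-m}/6$. Consider a fully random hash function that keeps each element with probability $p=\min\{1,c_1/n\}$ and assigns it a uniform signature in $[c_2]$. The *atom* of a set is the set of signatures of its kept elements, stored in $c_2$ bits.

Estimate $|S_T|$ by $1/p$ times the number of signatures common to the atoms of the sets in $T$. Two kept elements of the union collide with probability at most $(mc_1)^2/c_2$. Without collisions, the estimate is $1/p$ times the number of kept elements of $S_T$, which has mean $|S_T|$ and variance at most $n^2/c_1$. For suitable constants $c_1,c_2$, the error exceeds $\xi n$ with probability at most $\delta$.

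There are at most $2^m(eu/n)^{mn}$ pairs of an input and a set $T$. Apply Hoeffding's inequality and a union bound. For some $L_0=O(n\log(2u/n))$ and every $L\ge L_0$, there is a list of $L$ hash functions of which at most a $2\delta$ fraction fail on any given pair.

Take $g=\lceil(L_0/N)^{1/k}\rceil$ and $L=Ng^k$, and arrange the list into $N$ grids $[g]^k$. The seed selects a grid. Set $j$ privately picks a uniform point $y_j\in[g]^k$. It stores $y_j$ and its atoms for all cells that agree with $y_j$ in some coordinate. This takes $O(g^{k-1})$ bits.

Given $T$, list its members as $j_1,\dots,j_k$, with repetitions if needed. The cell $(y_{j_1,1},\dots,y_{j_k,k})$ is uniform, and every member of $T$ has stored it. So the estimate for $T$ fails with probability at most $2\delta$. A union bound over $T$ finishes the proof. ∎

For Theorem 5, take a multilinear polynomial of degree at most $k$ with error $E_k(f)<\varepsilon$. Its sum over the columns is a fixed linear combination of $n$ and the $|S_T|$. Apply Lemma 11 with a small enough $\xi$.

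For Theorem 4, the set of profiles is compact and $\alpha_k(m)<\varepsilon$. So there is $\xi>0$ such that two profiles agreeing to within $2\xi$ on all $1\le|T|\le k$ differ by at most $2\varepsilon$ in the weight of $1^m$. Consider the profiles that agree to within $\xi$ with the estimates divided by $n$. Output $n$ times the midpoint of their range of weights on $1^m$. ∎

### 5.2 Proof of the upper bound in Theorem 6

The constants above grow with $m$, so we need a different scheme. We first use the seed to shrink the universe.

**LEMMA 12.** *For $\xi,\delta>0$ there is $C_0$ such that for every $L\ge C_0B$ there are $N$ lists, each of $L$ elements of $[n]$, with the following property. For every $R\subseteq[n]$, in all but $\delta N$ of the lists, the fraction of entries in $R$ is within $\xi$ of $|R|/n$.*

**PROOF.** Choose all entries independently and uniformly. By Hoeffding's inequality, the failure probability is at most $2^n2^N(2e^{-2\xi^2L})^{\delta N}$. This is below 1 for large $C_0$. ∎

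**The summary.** Apply the lemma with $\xi=\varepsilon/3$ and $\delta=1/6$. Take $L=\Theta(B)$ to be a power of two that exceeds a large constant depending on $\varepsilon$. Split the list selected by the seed into groups of $g$ positions, where $g$ is a power of two chosen below.

Each set privately picks one uniform position per group, pairwise independently across groups, using a random affine map over $\mathbb F_L$. It stores the map and its membership bits at the chosen positions. This takes $L/g+O(\log L)$ bits.

**The estimator.** Let $w_i$ be the number of sets missing the element at position $i$, and let $Y_i$ be the number that report missing it. Then $Y_i\sim\mathrm{Bin}(w_i,1/g)$. We output $\frac nL\sum_ih(Y_i)$, where $h$ satisfies, for all $0\le w\le m$ and $Y\sim\mathrm{Bin}(w,1/g)$,
$$\big|\mathbb E\,h(Y)-\mathbf 1\{w=0\}\big|\le\varepsilon/3,\qquad\mathbb E\,h(Y)^2\le\sqrt L.\tag{7}$$

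Counts in two different groups are independent, so $\frac1L\sum_ih(Y_i)$ has variance at most $g/\sqrt L$. Both choices below have $g\le L^{1/3}$. The average is then within $\varepsilon/3$ of its mean with probability at least $5/6$. Adding the bias in (7) and the error in Lemma 12 shows that the scheme has error $\varepsilon$.

It remains to construct $h$. Put $d=\lceil\sqrt m\ln(6/\varepsilon)\rceil$ and $\Lambda=8\ln^2(6/\varepsilon)$, so that $m\le d^2$ and $2d^2/m\le\Lambda$.

**Case 1: $d\le\ln L/(12\Lambda^{2/3})$.** As in [23], we use the Chebyshev polynomial $T_d$. Let
$$q(w)=T_d\Big(\frac{m+1-2w}{m-1}\Big)\Big/\,T_d\Big(\frac{m+1}{m-1}\Big).$$
The denominator is at least $\frac12e^{2d/\sqrt m}\ge3/\varepsilon$. Thus $q(0)=1$, $|q|\le\varepsilon/3$ on $[1,m]$, and $|q|\le1$ on $[0,m]$.

V. Markov's inequality [21] bounds the $r$th derivative of a degree-$d$ polynomial that is bounded by 1 on $[-1,1]$ by $T_d^{(r)}(1)\le d^{2r}/r!$. Hence $|q^{(r)}|\le\Lambda^r/r!$ on $[0,m]$.

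Let $g$ be the largest power of two not exceeding $dL^{1/(4d)}$. With $\Delta$ the forward difference operator, set
$$h(y)=\sum_{r\le d}\Delta^rq(0)\binom yrg^r.$$
Newton's formula gives $\mathbb E\,h(Y)=q(w)$.

Write $Y=\sum_{j\le w}(1+z_j)/g$, where the $z_j$ are independent with mean 0 and variance $g-1$. Then $\binom Yrg^r$ is the $r$th elementary symmetric polynomial in the $1+z_j$. By Newton's formula again, each product of $r$ distinct $z_j$ has coefficient $\Delta^rq(w-r)$ in $h(Y)$. This is a value of $q^{(r)}$ on $[0,m]$. The products are orthogonal, so
$$\mathbb E\,h(Y)^2\le\sum_{r\le d}\frac{(mg\Lambda^2)^r}{r!^3}\le L^{1/4}\sum_r\frac{(d^3\Lambda^2)^r}{r!^3}\le L^{1/4}e^{3\Lambda^{2/3}d}\le\sqrt L.$$
This proves (7). Since $L^{1/(8d)}\ge\ln L/(8d)$, we have $L/g\le16L^{1-1/(8d)}/\ln L$.

**Case 2: $d>\ln L/(12\Lambda^{2/3})$.** We use the smoothed Good–Toulmin estimator of [19]. Let $R$ be Poisson with mean $\nu=2\ln(3/\varepsilon)$. Let $g\ge2$ be the largest power of two not exceeding $\ln L/(4\nu)$, and set
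$$h(y)=(1-g)^y\Pr[R\ge y].$$
Then $h(0)=1$ and $|h|\le\mathbb E(g-1)^R\le e^{\nu g}\le L^{1/4}$. For $w\ge1$,
$$\mathbb E\,h(Y)=(1-1/g)^w\,\mathbb E\Big[(-1)^R\binom{w-1}R\Big]=(1-1/g)^we^{-\nu}\mathcal L_{w-1}(\nu),$$
where $\mathcal L_j$ is the Laguerre polynomial. The classical bound $|\mathcal L_j(x)|\le e^{x/2}$ for $x\ge0$ [22] gives (7). Here $L/g=O(L/\log L)$ and $L^{1/(8d)}=O(1)$.

In both cases the summary has $O(L^{1-1/(8d)}/\log L)$ bits. ∎

## 6. QUANTUM SUMMARIES

We now prove Theorem 7. The same two arguments give the quantum bounds for Gap-Parity, using the distributions at the end of Section 4.4.

### 6.1 Lower bound

**FACT 13 ([7]).** *Let $\rho$ be a state with nonzero eigenvalues $r_y$. Let $\Gamma$ be a traceless Hermitian operator on its support, written in its eigenbasis. Then*
$$\max_{\text{measurements }\{F_o\}}\ \sum_o\frac{\operatorname{tr}(F_o\Gamma)^2}{\operatorname{tr}(F_o\rho)}=\sum_{y,y'}\frac{2|\Gamma_{yy'}|^2}{r_y+r_{y'}}.$$

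Measuring the sign of $\Gamma$ and applying Cauchy–Schwarz shows that this quantity is at least $\|\Gamma\|_1^2$, the squared trace norm.

Run the proof of Lemma 8 with von Neumann entropy. By Holevo's theorem, measurement cannot increase the quantity $G$. So a single map $\Phi$ satisfies Lemma 9 for the outcomes of *every* choice of measurements, one per seed.

Use the construction of Lemma 10, and fix $D$, $\omega$ and a row $j$. Let $\varrho$ be the random summary state of that row. Put $\rho_j=\mathbb E\varrho$ and $\Gamma_{j,i}=\mathbb E[V_{j,i}\,\varrho]$ for $i\in A$. Each $\Gamma_{j,i}$ is traceless and lives on the support of $\rho_j$. In the eigenbasis of $\rho_j$, define
$$C_j^{+}(i,i')=\sum_{y,y'}\frac{(\Gamma_{j,i})_{yy'}\overline{(\Gamma_{j,i'})_{yy'}}}{\max\{r_y,r_{y'}\}},$$
and define $C_j^-$ with $\min$ in place of $\max$. Both matrices are real and positive semidefinite. We claim that
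$$\sum_\omega C_j^+\preceq\eta I,\qquad C_j^-\preceq2I.\tag{8}$$

Fix a real vector $w$ and let $\Gamma=\sum_iw_i\Gamma_{j,i}$. For each seed, choose the measurement that is optimal for $\Gamma$ in Fact 13. Lemma 9 then gives the first inequality.

For the second, $w^{\mathsf T}C_j^-w\le2\operatorname{tr}(\Gamma\rho_j^{-1}\Gamma)$. With $x=\sum_iw_iV_{j,i}$, the block matrix $\mathbb E\big[\big(\begin{smallmatrix}1&x\\x&x^2\end{smallmatrix}\big)\otimes\varrho\big]$ is positive semidefinite. Its Schur complement gives $\Gamma\rho_j^{-1}\Gamma\preceq\mathbb E[x^2\varrho]$, and the right side has trace $\|w\|^2$. This proves (8).

For any measurement of the view, (5) now gives
$$|p'(\theta)|\le\frac2\beta\sum_{|T|\ge k}\mathbb E_{D,\omega}\|\Gamma_T\|_1,\qquad\Gamma_T=\sum_{i\in A}\bigotimes_{j\in T}\Gamma_{j,i}.$$
Apply Fact 13 to $\Gamma_T$ and $\bigotimes_{j\in T}\rho_j$. Each denominator is a sum of two products of $|T|$ eigenvalues. One of the two products contains the larger eigenvalue in at least $\ell$ of its factors. Therefore
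$$\|\Gamma_T\|_1^2\le2\sum_{U\subseteq T,\ |U|=\ell}\mathbf 1^{\mathsf T}\Big(\bigodot_{j\in U}C_j^+\odot\bigodot_{j\in T\setminus U}C_j^-\Big)\mathbf 1.$$
By (2) and (8), the expectation of this is at most $2\cdot4^m(\beta u/N)\eta^\ell$.

Lemma 10 thus holds for quantum summaries with exponent $1-1/\ell$ in (3), and with a smaller constant depending on $m$ and $\zeta$. The argument for Theorem 5 then applies unchanged. ∎

### 6.2 Upper bound

It suffices to estimate the average of $\chi_T$ over the columns, for each $|T|\le k$, with small constant error and failure probability. By Lemma 12 we may work with $L=\Theta(B)$ columns.

Let $p=C_1L^{-1/\ell}$, where $L$ is large enough that $p\le1/2$. As in fingerprinting with weak coherent states [3], encode a row $x\in\{\pm1\}^L$ as
$$\bigotimes_{i\le L}\Big(\sqrt{1-p}\,|0\rangle+x_i\sqrt p\,|1\rangle\Big),$$
using one copy for each $T$.

The estimator pads $T$ to $2\ell$ rows with all-ones rows that it prepares itself. On the $2\ell$ qubits of column $i$ it measures the observable
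$$|1^\ell0^\ell\rangle\langle0^\ell1^\ell|+|0^\ell1^\ell\rangle\langle1^\ell0^\ell|.$$
Put $q=2(p(1-p))^\ell$. The outcome has mean $q\,\chi_T(x^{(i)})$ and second moment $q$, and different columns give independent outcomes. The average outcome divided by $q$ is therefore unbiased, with variance at most $1/(qL)\le(2/C_1)^\ell$. This is small for large $C_1$.

Finally, project each state onto strings of weight at most $C_2pL$ and normalize. By Markov's inequality, this moves it by at most $C_2^{-1/2}$ in trace distance. The projected state lies in a space of dimension at most $(L+1)^{C_2pL}$, so it fits in $O(L^{1-1/\ell}\log L)$ qubits. ∎

## APPENDIX

## A. THE THRESHOLDS $\alpha_k(m)$

**LEMMA 14.** *For $m\ge2$ we have $\alpha_1(m)=1/2$, $\alpha_{m-1}(m)=2^{1-m}$ and $\alpha_m(m)=0$. For $1\le k\le m$,*
$$E_k(\mathrm{AND}_m)\le\alpha_k(m)\le E_{k-1}(\mathrm{AND}_{m-1}).$$

**PROOF.** The weight of $1^m$ lies in $[0,1]$. Identical sets and disjoint sets of the same size attain the two extremes, so $\alpha_1=1/2$. The value of $\alpha_m$ is immediate.

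Suppose two profiles agree on all proper nonempty $T$ and differ by $g>0$ on $1^m$. By Möbius inversion, their difference at $x$ is $(-1)^{m-|x|}g$. This is positive at $2^{m-2}$ vectors with $x_1=1$, so $2^{m-2}g\le1$. For $g=2^{2-m}$, the positive and negative parts of the difference are themselves profiles. Hence $\alpha_{m-1}=2^{1-m}$.

Removing the zero vector from the distributions of Fact 3(a) gives two profiles, which proves the left inequality.

For the right inequality, let $q$ be a best approximation of degree at most $k-1$ to $\mathrm{AND}_{m-1}$. The polynomial $x_1q(x_2,\dots,x_m)$ has degree at most $k$ and no constant term. It therefore has the same weighted sum under any two profiles that agree up to order $k$. It differs from $\mathrm{AND}_m(x)$ by at most $x_1E_{k-1}(\mathrm{AND}_{m-1})$, and the weighted sum of $x_1$ is at most 1. ∎

If $\alpha_k(m)<\varepsilon<\alpha_{k-1}(m)$, the lemma gives
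$$\deg_\varepsilon(\mathrm{AND}_m)\le k\le\deg_\varepsilon(\mathrm{AND}_{m-1})+1\le\deg_\varepsilon(\mathrm{AND}_m)+1.$$
By Fact 3(b), the exponent in Theorem 4 is thus $1-\Theta\big(1/\sqrt{m\log(1/\varepsilon)}\big)$ for $2^{-m}\le\varepsilon\le1/3$.
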